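# Continuum Many Probability Hierarchies for Limit Identification up to Null Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finitely additive, shift invariant measure on the natural numbers determines a type of limit identification in which the final program may err on a null set. Call $p$ a threshold if more can be identified with probability $p$ than with any larger probability. We prove that for every real $t\in(3/5,8/13]$ there is a measure whose thresholds are exactly $(0,3/5]\cup[t,2/3]\cup\{1\}$. For arithmetical $t$ the measure can be made computable in the sense of Vīksna, so some computable measure has an undecidable hierarchy. This refutes the proposed division of computable measures into two types.

For probabilities up to $1/2$, which had been left open, we obtain a dichotomy for all measures whose measurable sets lie in a uniformly recursive family. Either the learning power is constant on each interval $(1/(n+1),1/n]$, or every $p\le1/2$ is a threshold. If final programs are required to be total, this dichotomy holds for every measure.

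## Introduction

A learner that is allowed to fail with some probability can identify more functions than a deterministic one. For identification in the limit, Pitt [11] showed that the gain occurs exactly at the probabilities $1,1/2,1/3,\ldots$. For finite identification, Freivalds [8] found the sequence $1,2/3,3/5,\ldots$. Ambainis [2] proved that the hierarchy of Popperian finite identification is well ordered and decidable, and dense hierarchies occur in monotonic language learning [10]. A survey is given in [1].

Another relaxation allows the final program to make errors, for example finitely many [5] or a set of small density [12, 13]. Vīksna [14] proposed to allow errors on the null sets of an arbitrary measure, and studied how the probability hierarchy depends on the measure. He stated that, above $1/2$, every computable measure has either the hierarchy of Pitt or that of Freivalds, and he asked what happens below $1/2$. Recently Cipriani, Ritter and San Mauro [6] compared general notions of approximate correctness for deterministic language learning.

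In this paper we show that the two ranges of probabilities behave in the opposite way to what was expected. Above $1/2$ there are continuum many hierarchies: every real $t\in(3/5,2/3]$ is the first threshold above $3/5$ for some measure. For $t\le8/13$ we determine the whole hierarchy of that measure. Every arithmetical $t$ is realized by a computable measure. We know of no earlier identification type whose probability hierarchy was proved undecidable.

Up to $1/2$ there are only two possibilities, provided that the measurable sets lie in a uniformly recursive family. If being null is a $\Sigma_2$ property of the members of the family, Pitt's law holds. Otherwise every real $p\le1/2$ is a threshold. The diagonalization applies to any measure for which nullity of recursive sets has no $\Sigma_2$ test, including asymptotic density.

Our measures are chosen at random, so that their null sets give programs a controlled amount of unreliable advice. The main difficulty is to show that repeated use of the advice does not improve its quality. We derive this from a theorem of Beigi and Gohari [3], who used it to obtain a continuum of closed sets of non-local correlations. Our results contradict some statements of [14]; these are listed in the Conclusions.

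## Main Definitions and Notation

We write $\mathcal R$ for the set of total recursive functions and $\varphi$ for a Gödel numbering. The prefix of length $i$ of a string $v$ is $v|i$. The first definition is from [14].

**Definition 1.** A *measure* is a finitely additive, shift invariant function $\mu:\mathcal S\to[0,1]$ with $\mu(\mathbf N)=1$, where $\mathcal S$ is an algebra of subsets of $\mathbf N$ closed under shifts. A set is *null* if it is contained in a set of measure $0$. A program $e$ is *correct* for $f\in\mathcal R$ if $\varphi_e(x)\downarrow=f(x)$ outside a null set.

The measure is *computable* if some machine, reading the characteristic sequence of $X$, outputs numbers which converge to $\mu(X)$ when $X\in\mathcal S$ and diverge when $X\notin\mathcal S$.$\diamond$

Finite sets and finite unions of null sets are null.

We may assume that the hypothesis $M(\sigma)$ of a probabilistic machine is always defined and depends only on $\sigma$ and the first $|\sigma|$ tosses of a fair coin. The same sequence of tosses is used for all inputs.

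**Definition 2.** A set $U\subseteq\mathcal R$ belongs to $EX^{\mu0}_p$ if some machine converges on each $f\in U$ to a correct program with probability at least $p$. If this program must also be total, we write $TEX^{\mu0}_p$.

A number $p\in(0,1]$ is a *threshold* if $EX_p^{\mu0}\neq EX_q^{\mu0}$ for all $q\in(p,1]$. *Pitt's law* holds if $EX_p^{\mu0}=EX^{\mu0}_{1/n}$ whenever $1/(n+1)<p\le1/n$. Both terms are used in the same way for $TEX^{\mu0}$.$\diamond$

**Definition 3.** A measure is *effectively presented* if all measurable sets occur in a uniformly recursive sequence $R_0,R_1,\ldots$. A *limit test* for a measure is a $\Sigma_2$ set $T$ such that, whenever $\varphi_a$ is the characteristic function of a set $C$, we have $a\in T$ if and only if $C$ is null.$\diamond$

For $\sigma\subseteq\tau$ let $St(\sigma,\tau)$ be the event that $M$ has the same hypothesis on all strings from $\sigma$ to $\tau$. We need a probabilistic form of the locking argument of [4].

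**Lemma 4.** *Let $Q$ be a nonempty recursively enumerable set of strings, each of which has a proper extension in $Q$. For every machine $M$ and rationals $b,\varepsilon>0$, one of the following holds.*

*(a) Some $f\in\mathcal R$ has infinitely many prefixes in $Q$, and $M$ converges on $f$ with probability at most $b$.*

*(b) There are $\sigma\in Q$ and an event $A$ with $\Pr(A)\ge b$ such that $\Pr(A-St(\sigma,\tau))\le\varepsilon$ for all $\tau\in Q$ extending $\sigma$.*$\diamond$

*Proof.* For $\sigma_0\in Q$ let $\beta(\sigma_0)$ be the infimum of $\Pr(St(\sigma_0,\tau))$ over proper extensions $\tau\in Q$. If always $\beta(\sigma_0)<b$, an effective search gives $\sigma_0\subset\sigma_1\subset\cdots$ in $Q$ with $\Pr(St(\sigma_i,\sigma_{i+1}))<b$. Their union satisfies (a).

Otherwise take $\sigma_0$ with $\beta(\sigma_0)\ge b$, and a proper extension $\sigma\in Q$ with $\Pr(St(\sigma_0,\sigma))\le\beta(\sigma_0)+\varepsilon$. Then $A=St(\sigma_0,\sigma)$ satisfies (b).$\diamond$

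Simulations will be described as algorithms with the jump $f'$ of the input as an oracle. If such an algorithm halts, a machine that runs it on approximations to $f'$ converges to its output.

Let $P_f(e)$ be the probability that $M$ converges to $e$ on $f$. For rational $y$, the relation $P_f(e)>y$ is $\Sigma_2$ in $f$. So with oracle $f'$ we can enumerate programs with positive rational weights, such that the weights given to $e$ add up to $P_f(e)$. We call this enumeration the *stream* of $M$ on $f$. After splitting one weight, we can speak of its initial part of any rational weight that it reaches.

For example, if $M$ succeeds with probability $p>2/3$, incorrect programs have total weight less than $1/3$. A majority vote over the first $2/3$ of the stream is then correct. Hence, as shown in [14], no measure has a threshold in $(2/3,1)$.

## Probabilities up to 1/2

We start with two lemmas. A *chain* in a forest is a subset of a path that begins at a root. Roots have level $1$.

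**Lemma 5.** *Let $n\ge2m-1$. There is a forest with exactly $2m$ nodes on each of the levels $1,\ldots,n$ whose nodes can be partitioned into $2n$ chains of size $m$.*$\diamond$

*Proof.* There are $m$ ordered pairs $(x,x')\in\{0,\ldots,m-1\}^2$ with $x+x'\equiv n\pmod m$. For each pair take two rows of $n$ nodes, with one node of each row on each level. Cut the *early* row into a piece of length $\min(x,x')$, then a piece of length $\max(x,x')$, then pieces of length $m$. Cut the *late* row in the reverse order.

Each length $x\in\{1,\ldots,m-1\}$ occurs twice in the early rows and twice in the late rows. Match the early pieces of length $x$ with the late pieces of length $m-x$.

Every matched early piece ends before its partner begins. Indeed, it ends by level $2x$ and its partner begins after level $n-2(m-x)$, which suffices when $n\ge2m$. When $n=2m-1$ we always have $x+x'=m-1$, so the early piece ends before level $m$ and the late piece begins after it.

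The parent of a node is its predecessor in its row, with one exception. The first node of a matched late piece takes its parent from the row of its partner. The pieces of length $m$ and the unions of matched pieces are the required chains.$\diamond$

**Lemma 6.** *From two $\Sigma_2$ properties $P_0,P_1$ of binary sequences we can uniformly compute a sequence $\theta$ such that either*

1. *for some $s$, $P_s(\theta)$ holds and $\theta(x)=s$ for all large $x$, or*
2. *both $P_0(\theta)$ and $P_1(\theta)$ fail.*$\diamond$

*Proof.* Write $P_s(\theta)$ as $\exists y\forall z\,R_s(y,\theta|z)$ with $R_s$ recursive. Start with $s=y_0=y_1=0$. At step $x$, if $R_s(y_s,\theta|z)$ fails for some $z\le x$, increase $y_s$ by one and replace $s$ by $1-s$. Then put $\theta(x)=s$. If $s$ stabilizes, the first case holds. Otherwise every $y$ is refuted for both properties.$\diamond$

The next theorem holds for arbitrary measures. In its proof we force a machine to be stable on functions that vary on a prescribed null set. Stability is a $\Sigma_2$ property, so the machine is also stable for some set that is not null. Lemma 5 then forces it to commit more probability, and this cannot go on forever.

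**Theorem 7.** *Let $\mu$ have no limit test, and let $n\ge2m-1$ and $q>m/n$. Then $TEX^{\mu0}_{m/n}\not\subseteq EX^{\mu0}_q$. Hence every $p\in(0,1/2]$ and every $m/(2m-1)$ is a threshold, both for $EX^{\mu0}$ and for $TEX^{\mu0}$.*$\diamond$

*Proof.* There is an infinite recursive null set $Z$, since otherwise "$\varphi_a$ takes the value $1$ finitely often" would be a limit test. Split $Z$ into infinite recursive sets $Z_1,\ldots,Z_n$.

Let $U$ consist of the $f\in\mathcal R$ such that, for at least $m$ indices $i$, the values of $f$ on $Z_i$ converge to a total program correct for $f$. Following a random $Z_i$ shows that $U\in TEX^{\mu0}_{m/n}$. Suppose that $M$ witnesses $U\in EX_q^{\mu0}$.

*Notation.* Choose $\varepsilon$ with $1/\varepsilon\in\mathbf N$ and $m/n+3\varepsilon<q$. A *profile* is a map $B:\{1,\ldots,n\}\to\{0,\varepsilon,2\varepsilon,\ldots,1\}$, and we put $B(0)=0$. Rank the profiles lexicographically from $0$ to $K-1$.

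Put $k=2n$, $D_K=1$ and $D_j=2k^2nD_{j+1}$. A *$D$-tree* is a prefix closed set of strings of length at most $n$ in which every string shorter than $n$, including the empty one, has exactly $D$ children.

In a $D_j$-tree $V$, give each nonempty node a *side* $s\in\{0,1\}$ and a *colour* $c\in\{1,\ldots,k\}$. Do this by a fixed rule, so that each pair $(s,c)$ occurs $knD_{j+1}$ times in every family of siblings. Let $V_s$ consist of the nodes all of whose nonempty prefixes have side $s$.

A *plan* is an arbitrary tuple of programs $(a_0,\ldots,a_{K-1})$. All definitions below are uniform in the plan. Let
$$N_j=\{x\mid\varphi_{a_i}(x)=1\text{ for some }i\ge j\}.$$
We shall define total recursive functions $col_j(v,x)$ and, by the recursion theorem, programs $e(v)$ with
$$\varphi_{e(v)}(x)=\sum_{j<K}col_j(v,x)\,\varphi_{a_j}(x).$$
A term whose coefficient is zero is not evaluated.

For a function $g$, let $Q_j(\sigma,v,g)$ be the set of strings $\tau\supseteq\sigma$ such that, for $|\sigma|\le x<|\tau|$,

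- $\tau(x)=e(v|i)$ if $x\in Z_i$ and $i\le|v|$, and
- $\tau(x)=g(x)$ if $x\notin Z\cup N_j$.

This set is recursively enumerable when $g$ is partial recursive.

*Witnesses.* A *$j$-candidate* consists of a $D_j$-tree $V$, strings $\sigma_v$ for the nonempty $v\in V$, a profile $B$ of rank at least $j$, and a number $x_0$. It is a *$j$-witness* if it satisfies two conditions.

(W1) If $i<j$, $v\in V$ and $col_i(v,x)\ne0$, then $x<x_0$ and $\varphi_{a_i}(x)$ halts within $x_0$ steps.

(W2) If $v,v'\in V$ have a common prefix of length $l\ge1$, $\tau\in Q_j(\sigma_v,v,0)$ and $\tau'\in Q_j(\sigma_{v'},v',0)$, then
$$\Pr\big(St(\sigma_v,\tau),\ St(\sigma_{v'},\tau'),\ M(\sigma_v)=M(\sigma_{v'})\big)\ge B(l).$$

Both conditions are $\Pi_1$ once $col_i$ has been defined for $i<j$.

*Definition of $col_j$.* Fix a $j$-candidate $w$. For a binary sequence $\theta$, put $g_{s,c}(x)=c\,\varphi_{a_j}(x)$ if $\theta(x)\ne s$, and $g_{s,c}(x)=0$ otherwise.

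A node $v\in V_s$ of length $l\ge1$ is *$(l,c)$-heavy* if there is $\sigma\in Q_{j+1}(\sigma_v,v,g_{s,c})$ such that
$$\Pr\big(St(\sigma,\tau)\cap St(\sigma,\tau')\big)\ge B(l)+\varepsilon\quad\text{for all }\tau,\tau'\in Q_{j+1}(\sigma,v,g_{s,c}).\tag{1}$$
A node of $V_s$ shorter than $l$ is $(l,c)$-heavy if at least $D_{j+1}$ of its children in $V_s$ are. Let $P_s(\theta)$ say that the root of $V_s$ is $(l,c)$-heavy for some $l$ and $c$. This is a $\Sigma_2$ property, so Lemma 6 gives a recursive sequence $\theta_w$.

To compute $col_j(v,x)$, take the first $j$-candidate $w$ not refuted within $x$ steps. If $v$ is a nonempty node of its tree and $\theta_w(x)$ differs from the side of $v$, output the colour of $v$. Otherwise output $0$.

We prove the following claim by induction on $j\le K$.

> If $a_j,\ldots,a_{K-1}$ compute characteristic functions of null sets, then for some $a_0,\ldots,a_{j-1}$ the plan has a $j$-witness.

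There are no $K$-candidates, so this will be a contradiction. For $j=0$, any candidate with $B=0$ is a witness.

Assume the claim for $j$, and fix indices $a_{j+1},\ldots,a_{K-1}$ of null sets. The set of those $a_j$ for which some $a_0,\ldots,a_{j-1}$ give a $j$-witness is $\Sigma_2$, and it contains all characteristic indices of null sets. It is not a limit test. Therefore it contains an $a_j$ that computes the characteristic function of a set $C$ which is not null.

Fix such a plan, its first $j$-witness $w$, and $\theta=\theta_w$. For all large $x$ the function $col_j$ uses $w$. Since $g_{s,c}$ vanishes outside $C\subseteq N_j$,
$$Q_{j+1}(\sigma_v,v,g_{s,c})\subseteq Q_j(\sigma_v,v,0).\tag{2}$$

*Case 1: $\theta$ is eventually equal to $s$, and the root of $V_s$ is $(l,c)$-heavy.* Choose a $D_{j+1}$-tree $V'\subseteq V_s$ whose nodes of length at most $l$ are $(l,c)$-heavy. Assign strings to its nodes as follows.

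- A node shorter than $l$ keeps its string.
- A node $v$ of length $l$ receives a string $\sigma$ satisfying (1), extended within $Q_{j+1}(\sigma,v,g_{s,c})$ past the last nonzero value of $g_{s,c}$.
- A longer node receives the string of its prefix of length $l$.

Let $B'$ equal $B$ below $l$, equal $B(l)+\varepsilon$ at $l$, and vanish above $l$. By (1) it is a profile, and its rank exceeds that of $B$.

Condition (W2) for $j+1$ is inherited through (2) for common prefixes shorter than $l$. It follows from (1) for length $l$, and it is trivial for greater lengths. Condition (W1) holds with a larger $x_0$, because $\varphi_{a_j}$ is total and $col_j(v,x)=0$ for $v\in V'$ and large $x$. So we have a $(j+1)$-witness.

*Case 2: both $P_s(\theta)$ fail.* We show that this is impossible. Choose $s$ such that $\{x\in C\mid\theta(x)\ne s\}$ is not null. Then no program is correct for two of the functions $g_{s,1},\ldots,g_{s,k}$.

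Call a node of $V_s$ *light* if it is not heavy for any pair $(l,c)$. The root is light. A light node shorter than $n$ has fewer than $knD_{j+1}$ children in $V_s$ that are not light, so it has a light child of every colour. We can therefore map the forest of Lemma 5 to light nodes, preserving levels and parents, so that its $c$-th chain goes to nodes of colour $c$.

Let $l_c$ be the level of the last node of chain $c$, and let $v_c$ be the image of that node. Apply Lemma 4 to $Q_{j+1}(\sigma_{v_c},v_c,g_{s,c})$ with $b=B(l_c)+3\varepsilon$. Alternative (b) would imply (1). So we obtain $f_c\in\mathcal R$, with all long prefixes in this set, on which $M$ converges with probability at most $B(l_c)+3\varepsilon$.

The function $f_c$ agrees with $g_{s,c}$ outside $Z\cup N_{j+1}$ and a finite set. By (W1), if $v\in V_s$ has colour $c$, then $\varphi_{e(v)}$ is total and agrees with $g_{s,c}$ outside $N_{j+1}$ and a finite set. These exceptional sets are null, and $v_c$ has $m$ prefixes of colour $c$. Hence $f_c\in U$. It follows that the expected number of distinct limits of $M$ on $f_1,\ldots,f_k$ is at least $kq$.

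Consider the paths in the forest from a root to the last node of each chain. Let $t_c$ be the largest number of nodes that path $c$ shares with an earlier path $c'$, with $t_1=0$. If $t_c>0$, then by (2) and (W2) the machine has the same limit on $f_c$ and $f_{c'}$ with probability at least $B(t_c)$. So $f_c$ contributes a new limit with probability at most $B(l_c)-B(t_c)+3\varepsilon$.

The parts of the paths after level $t_c$ partition the forest, and every level has $2m$ nodes. Therefore
$$kq\le\sum_{c}\big(B(l_c)-B(t_c)+3\varepsilon\big)=2m\sum_{l=1}^n\big(B(l)-B(l-1)\big)+3k\varepsilon\le2m+3k\varepsilon .$$
As $k=2n$, this contradicts the choice of $\varepsilon$, and the induction is complete.

The last sentence of the theorem follows because the fractions $m/n$ with $n\ge2m$ include $1/2$ and are dense in $(0,1/2]$.$\diamond$

For example, asymptotic density has no limit test. Let $w_e(x)$ be the number of elements enumerated into the domain of $\varphi_e$ in $x$ steps. Then $\{x\mid 2^{w_e(x)}\text{ divides }x\}$ has density zero exactly when that domain is infinite, which is not a $\Sigma_2$ condition.

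We now obtain the dichotomy.

**Theorem 8.** *(a) Let $\mu$ be effectively presented by $R_0,R_1,\ldots$. If $\{i\mid R_i\text{ is null}\}$ is $\Sigma_2$, then $EX^{\mu0}$ obeys Pitt's law. Otherwise every $p\le1/2$ is a threshold for $EX^{\mu0}$.*

*(b) Let $\mu$ be any measure. If it has a limit test, then $TEX^{\mu0}$ obeys Pitt's law. Otherwise every $p\le1/2$ is a threshold for $TEX^{\mu0}$.*$\diamond$

*Proof.* A limit test would make the set in (a) a $\Sigma_2$ set. So both second alternatives follow from Theorem 7.

For a finite set $S$ of programs, let $h_S$ be their amalgamation [5], which outputs the first value computed by a member of $S$. We define when $S$ is *good*.

- In (a), $S$ is good if some null $R_i$ contains every $x$ at which two members of $S$ halt with different values.
- In (b), $S$ is good if, for each $e\in S$, the limit test accepts the program that computes $h_S(x)$ and $\varphi_e(x)$ and outputs $1$ if they differ and $0$ if they agree.

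In (b), read "correct" as "total and correct" for the rest of the proof. In both cases goodness is $\Sigma_2$, and every set of programs correct for $f$ is good. If a good set $S$ has a member correct for $f$, then $h_S$ is correct for $f$.

Let $M$ succeed on $f$ with probability greater than $1/(n+1)$. With oracle $f'$, enumerate the good sets $S$ with $\sum_{e\in S}P_f(e)>1/(n+1)$, and keep each one that is disjoint from those kept before. At most $n$ sets are kept. Some enumerated set consists of correct programs, so some kept set contains a correct program. Choose $i\in\{1,\ldots,n\}$ uniformly, wait for the $i$-th kept set $S$, and output $h_S$. This succeeds with probability at least $1/n$.$\diamond$

## Probabilities above 1/2

Our main result shows that the same class of measures has no such dichotomy above $1/2$.

**Theorem 9.** *For every real $t\in(3/5,2/3]$ there is an effectively presented measure whose thresholds outside $(1/2,3/5)$ are exactly*
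$$(0,1/2]\cup\{3/5\}\cup[t,2/3]\cup\{1\}.$$
*If $t\le8/13$, the set of all its thresholds is $(0,3/5]\cup[t,2/3]\cup\{1\}$.*$\diamond$

Put $r(p)=2-1/p$, so that $p\,r(p)+1-p=p$, and let $c=r(t)\in(1/3,1/2]$. Let $\Lambda(k,a)$ be the distribution that gives probability $a/k$ to each element of $\mathbf Z_k$ and probability $1-a$ to a blank symbol.

We attach to each $x\in\mathbf N$ a point $\omega(x)$ of a countable product $\Omega$ of finite sets. Programs can read $\omega(x)$. The measure will decide which restrictions on $\omega(x)$ hold almost everywhere. All enumerations used to define $\Omega$ and $\omega(x)$ are primitive recursive. There are two kinds of coordinates.

**Lists.** Let $L_1,L_2,\ldots$ enumerate the nonempty finite lists of programs, each infinitely often. A set of positions in $L_n$ is *big* if it contains more than one third of the positions. No three big sets are pairwise disjoint.

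A *rule* is a pair $(S,S')$ of big sets. It *fires* at $x$ with value $y$ if the programs in $S$ all halt on $x$ with a common value, and those in $S'$ all halt with value $y$. Two rules $(S,S')$ and $(R,R')$ are *compatible* if $S'$ and $R'$ lie in the same component of the intersection graph of $S,S',R,R'$. If two compatible rules fire at $x$, their values agree.

For $1\le j\le n$, the space $\Omega$ has a coordinate $T_{n,j}$ whose values are the pairs of compatible rules for $L_n$, not necessarily distinct. On input $x$, the program $h_{n,j}$ waits for one of two events and outputs the resulting value:

- a rule in coordinate $T_{n,j}$ of $\omega(x)$ fires at $x$;
- more than two thirds of $L_n$ halts on $x$ with a common value.

All such events at $x$ give the same value.

**Gadgets.** Let $(k_\gamma,a_\gamma)$, $\gamma\ge1$, enumerate the pairs with $k\ge2$ and rational $a\in(2/3,1]$, each infinitely often. Gadget $\gamma$ is a coordinate of $\Omega$ with values
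$$(\beta,\kappa,\eta_1,\ldots,\eta_\gamma)\in\{0,1\}\times\{1,\ldots,\gamma\}\times\mathbf Z_{k_\gamma}^\gamma .$$
We call $\beta$ the *switch* and $\kappa$ the *site*. Reading these values in $\omega(x)$, the $j$-th *hint program* of the gadget outputs $\eta_j$ if $\beta=1$, and $0$ otherwise. For $u\in\mathbf Z_{k_\gamma}^\gamma$ let $g_u(x)=u(\kappa)$ if $\beta=1$, and $g_u(x)=0$ otherwise. We write $u+i$ for the result of adding $i$ to every entry of $u$.

**The measure.** Let $\omega^0,\omega^1,\ldots$ enumerate the points of $\Omega$ in which all but finitely many coordinates have their first value. Block $b$ is the interval $[b^2,(b+1)^2)$. If $x$ lies in block $b$ and $\lfloor b/3\rfloor=\langle i,y,z\rangle$, put $\omega(x)=\omega^i$. (The grouping of blocks in threes is used only in the next section.)

For clopen $Y\subseteq\Omega$ let $Y^*=\{x\mid\omega(x)\in Y\}$. If $Y\neq\emptyset$, then $Y^*$ contains infinitely many blocks. Let $\Delta_l$ be the set of numbers within distance $l$ of a square.

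We restrict the coordinates by the following random process, which is not effective. All its random choices are independent.

<u>*Step* $\gamma$, $\gamma\ge1$.</u>

1. Toss a fair coin to turn gadget $\gamma$ *off* or *on*. If it is off, require $\beta=0$. If it is on, choose $u$ uniformly and labels $\lambda_1,\ldots,\lambda_\gamma$ from $\Lambda(k_\gamma,a_\gamma)$. Then require $\beta=1$, and $\eta_j=u(\kappa)+\lambda_j$ for every nonblank $\lambda_j$.

2. Consider $L_1,\ldots,L_\gamma$ in turn. A big set is *confirmed* if its programs halt and agree at every $x\notin\Delta_\gamma$ for which $\omega(x)$ satisfies all restrictions made so far.

   - If $L_n$ has not acted and some big set is confirmed, then $L_n$ *acts* with the first such set $S$. Draw a label from $\Lambda(2,2c)$ for each $j\le n$. For each $j$ with label $0$, require $T_{n,j}$ to contain $(S,S)$.
   - If $L_n$ has acted exactly once, with $S$, and a big set disjoint from $S$ is confirmed, then $L_n$ acts again with the first such set $S'$. For each $j$ with label $1$, require $T_{n,j}$ to contain $(S,S')$.

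<u>*End.*</u>

Let $H_\gamma$ be the clopen set defined by the restrictions after step $\gamma$, and let $H=\bigcap_\gamma H_\gamma$. Each coordinate is restricted at most once, to a nonempty set. Let $\nu$ be the product of the uniform distributions on the permitted values.

A set $X$ is measurable if it is primitive recursive and coincides with some $Y^*$ outside some $\Delta_l$. In that case $Y$ is unique, and we put $\mu(X)=\nu(Y)$. A shift of $X$ only changes $l$. So $\mu$ is an effectively presented measure. By compactness, a statement holds outside a null set if and only if, for some $l$, it holds
$$\text{for all }x\notin\Delta_l\text{ with }\omega(x)\in H_l.\tag{3}$$

We show that $\mu$ almost surely satisfies Theorem 9. The lists produce the gap in the hierarchy.

**Lemma 10.** *Almost surely, $EX_p^{\mu0}=EX_q^{\mu0}$ whenever $3/5<p<q<t$.*$\diamond$

*Proof.* If more than two thirds of $L_n$ is correct for $f$, then every $h_{n,j}$ is correct for $f$.

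Suppose that the set $G$ of correct positions is only known to be big. By (3), $G$ is confirmed at all large steps, so $L_n$ acts with some $S$. If $S$ meets $G$, the rule $(S,S)$ fires with value $f(x)$ almost everywhere, and all $h_{n,j}$ with label $0$ are correct. Otherwise $L_n$ acts again, with a set $S'$ that must meet $G$. Then all $h_{n,j}$ with label $1$ are correct.

It suffices to consider rational $q<t$. We have $r(q)<c$. By Hoeffding's inequality and the Borel–Cantelli lemma, there is almost surely an $n_0$ such that every acting list $L_n$ with $n\ge n_0$ has at least $r(q)n$ labels $0$ and at least $r(q)n$ labels $1$.

Let $M$ succeed on $f$ with probability greater than $3/5$. Write the first $3/5$ of its stream as a list $L_n$ with $n\ge n_0$, repeating programs according to their weights. With probability $q$, output $h_{n,j}$ for a uniformly chosen $j$. With probability $1-q$, wait for the first $4/5$ of the stream and output its majority vote.

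If the stream never reaches weight $4/5$, incorrect programs have weight less than $1/5$. Then more than two thirds of $L_n$ is correct, and we succeed with probability at least $q$.

Otherwise we use that incorrect programs have weight less than $2/5$. The majority vote is correct and $G$ is big. So we succeed with probability at least $q\,r(q)+1-q=q$.$\diamond$

For the separations we must allow programs that use the $h_{n,j}$ in new lists, to any depth and with self-reference. The following result controls all such uses at once.

The *maximal correlation* of a pair of random variables is the least $\rho$ such that
$$|\mathrm{Cov}(F,G)|\le\rho\sqrt{\mathrm{Var}\,F\cdot\mathrm{Var}\,G}$$
for all functions $F$ of the first variable and $G$ of the second. Real and complex functions give the same value. A *no-signalling box* is a family of distributions $P(y,y'\mid x,x')$ on finite sets in which the distribution of $y$ does not depend on $x'$, and that of $y'$ does not depend on $x$.

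**Theorem 11** (Beigi and Gohari [3])**.** *Let two parties share finitely many no-signalling boxes and no other randomness. Each party uses its side of every box once, choosing the next box and its input from the outputs it has already seen. The two orders of use may differ. If every distribution $P(\cdot,\cdot\mid x,x')$ of every box has maximal correlation at most $\rho$, then so does the pair of the parties' complete records.*$\diamond$

Our boxes are made from the following distribution $\Lambda_d(k,a)$ on pairs of labels, where $d\in\mathbf Z_k$ and $a\ge2/3$. For each $i\in\mathbf Z_k$, the pair $(i,i+d)$ has probability $(2a-1)/k$, and each of the pairs $(i,\text{blank})$ and $(\text{blank},i)$ has probability $(1-a)/k$. Both marginals are $\Lambda(k,a)$.

For $d=0$ the transition matrix is reversible. Its eigenvalues are $1$, $2-1/a$ with multiplicity $k-1$, and $1-1/a$. Other values of $d$ only rename the second label. So the maximal correlation is $2-1/a$.

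**Lemma 12.** *Let gadget $\gamma$ have parameters $(k,a)$ with $a\ge2c$. Condition on any history before step $\gamma$, and on the gadget being on. For every fixed program $h$, the probability $\alpha$ that $h$ is correct for one of the functions $g_{u+i}$, $i\in\mathbf Z_k$, is at most $a(1+1/\gamma)$.*$\diamond$

*Proof.* We continue the history in two coupled runs, marking objects of the second by a prime. Gadget $\gamma$ is on in both. Later gadgets receive the same random choices $\xi$ in both. Choose $u$, $u'$ and a site $\kappa$ uniformly and independently. Each remaining label is coupled with its counterpart by a separate box.

- The labels $(\lambda_j,\lambda_j')$ of gadget $\gamma$ have distribution $\Lambda_d(k,a)$ with $d=u(\kappa)-u'(\kappa)$.
- For a list that has not acted before step $\gamma$, the inputs of each box are the sets $S$ and $R$ with which the list first acts in the two runs. The labels have distribution $\Lambda_d(2,2c)$, where $d=0$ if $S\cap R\ne\emptyset$, and $d=1$ otherwise.

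The marginals do not depend on the inputs. So the run that first needs a label draws it from the marginal, and the other run, if it ever needs its label, draws it from the conditional distribution.

Given $u,u',\kappa,\xi$, the probability of a pair of finite records is the product of the probabilities supplied by the boxes. Summing out the labels of one run, from its last to its first, shows that the other run has its original distribution given $\xi$ and its own vector $u$ or $u'$.

*The runs are compatible.* We claim that $H\cap H'$ contains a point at which gadget $\gamma$ has site $\kappa$. It suffices to check each coordinate.

The other gadgets have identical restrictions in the two runs. For gadget $\gamma$, we have $u(\kappa)+\lambda_j=u'(\kappa)+\lambda'_j$ whenever both labels are nonblank, so the restrictions can be met together at site $\kappa$.

Suppose that both runs restrict $T_{n,j}$, and that $L_n$ first acts with $S$ and $R$ respectively. We must show that the two required rules are compatible.

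If $S\cap R\ne\emptyset$, the labels are equal. This includes lists that acted before step $\gamma$. For label $0$ the rules are $(S,S)$ and $(R,R)$, which are compatible. For label $1$ they are $(S,S')$ and $(R,R')$, where $S'$ and $R'$ are the sets of the second actions. Either $S'$ meets $R'$, or $S'$ meets $R$ and $R'$ meets $S$. In the latter case $S',R,S,R'$ is a path in the intersection graph.

If $S\cap R=\emptyset$, the labels differ. By symmetry the rules are $(S,S)$ and $(R,R')$. Since $R$ is disjoint from both $S$ and $R'$, these two sets meet. This proves the claim.

*The correlation is large.* Let $\zeta$ be a primitive $k$-th root of unity. Put $X=\zeta^i$ if $h$ is correct for $g_{u+i}$ in the first run, and $X=0$ if there is no such $i$. There is at most one such $i$. Define $X'$ in the same way for the second run.

Suppose $X=\zeta^i$ and $X'=\zeta^{i'}$. By (3) and the claim, there is an $x$ with switch $1$ and site $\kappa$ at which $h$ agrees with both $g_{u+i}$ and $g_{u'+i'}$. Hence $u(\kappa)+i=u'(\kappa)+i'$. Therefore
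$$W=X\zeta^{u(\kappa)}\,\overline{X'\zeta^{u'(\kappa)}}$$
is the indicator of the event $XX'\ne0$, and
$$\mathbf E\,W\ge2\alpha-1.\tag{4}$$

*The correlation is small.* Fix $u,u',\kappa,\xi$. Let $m(u)$ and $\alpha(u)$ be the conditional expectations of $X$ and $|X|^2$. They depend only on $u$ and $\xi$. Every box has maximal correlation at most $\rho=2-1/a$, because $a\ge2c$.

Define $X_l$ like $X$, but with correctness witnessed by (3) for the given $l\ge\gamma$. It is a function of the record of the first run up to step $l$, and $X_l=X$ for all large $l$. Apply Theorem 11 to $X_l$ and $X_l'$, letting each run use its unused boxes at the end. By bounded convergence,
$$\Big|\mathbf E\big(X\overline{X'}\mid u,u',\kappa,\xi\big)-m(u)\overline{m(u')}\Big|\le\rho\sqrt{\alpha(u)\alpha(u')}\le\rho\,\frac{\alpha(u)+\alpha(u')}2 .$$

The $\gamma$ functions $u\mapsto\zeta^{u(\kappa)}$ are orthonormal, and $|m(u)|\le1$. By Bessel's inequality, the average of $m(u)\zeta^{u(\kappa)}\,\overline{m(u')\zeta^{u'(\kappa)}}$ over $u,u',\kappa$ is
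$$\frac1\gamma\sum_{\kappa=1}^\gamma\big|\mathbf E_u\,m(u)\zeta^{u(\kappa)}\big|^2\le\frac1\gamma .$$
Thus $\mathbf E\,W\le\rho\alpha+1/\gamma$. Together with (4) and $2-\rho=1/a$, this gives $\alpha\le a(1+1/\gamma)$.$\diamond$

We now pass from a single program to a learning machine.

**Lemma 13.** *Let $1/2<p<q\le2/3$ be rational. Suppose that $r(p)<a/k<r(q)$ for some integer $k\ge2$ and rational $a\in[2c,1]$. Then almost surely $EX_p^{\mu0}\ne EX_q^{\mu0}$.*$\diamond$

*Proof.* Consider the following machine on functions with $f(0)=\gamma\ge1$. With probability $p$ it outputs a uniformly chosen hint program of gadget $\gamma$. With probability $1-p$ it always outputs the value of $f$ at the last square read. Let $U$ be the set of such $f\in\mathcal R$ on which it succeeds with probability at least $p$. Then $U\in EX_p^{\mu0}$.

Fix a machine $M$. Let $E$ be the event, in the random construction of $\mu$, that $M$ identifies $U$ with probability $q$. There are countably many machines, so it suffices to prove $\Pr(E)=0$.

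Choose a rational $\varepsilon\in(0,q-p)$ with $a/k<r(q-\varepsilon)$. Let gadget $\gamma$ have parameters $(k,a)$, and condition on any history before step $\gamma$. Let $Q$ consist of the strings that begin with $\gamma$ and vanish at every nonsquare $x$ where the switch of this gadget is $0$. Apply Lemma 4 with $b=q-\varepsilon$. The objects it provides do not depend on the random construction.

In alternative (a), $M$ converges on some $f$ with probability less than $q$. If the gadget is off, then $f$ and all hint programs vanish almost everywhere, so $f\in U$. Hence $E$ has conditional probability at most $1/2$.

In alternative (b), we have a string $\sigma$ and an event $A$ concerning the coins of $M$. Suppose that the gadget is on. Let $G$ be the event that each $i\in\mathbf Z_k$ is the label of at least $r(p)\gamma$ hints. Its probability tends to $1$ as $\gamma$ grows.

Let $f_i$ extend $\sigma$, with a fixed index of $g_{u+i}$ at all later squares and the values of $g_{u+i}$ elsewhere. Its long prefixes belong to $Q$. Every hint with label $i$ is correct for $f_i$. So on $G$ our machine succeeds on $f_i$ with probability at least $p\,r(p)+1-p=p$, and $f_i\in U$.

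Let $y_i$ be the probability, over the coins of $M$ and conditional on $A$, that $M(\sigma)$ is correct for $g_{u+i}$. On $E\cap G$ we have
$$q\le y_i\Pr(A)+\varepsilon+1-\Pr(A).$$
Since $\Pr(A)\ge q-\varepsilon$, this gives $y_i\ge r(q-\varepsilon)$ for every $i$.

By Lemma 12, the expectation of $\sum_iy_i$ is at most $a(1+1/\gamma)$. By Markov's inequality, the probability of $E$, given the history and that the gadget is on, is at most
$$\frac{a(1+1/\gamma)}{k\,r(q-\varepsilon)}+1-\Pr(G).$$

In both alternatives, then, there is a fixed $\delta>0$ such that, for all large $\gamma$ with parameters $(k,a)$, the probability of $E$ given any history before step $\gamma$ is at most $1-\delta$. By Lévy's zero-one law these conditional probabilities converge almost surely to the indicator of $E$. Hence $\Pr(E)=0$.$\diamond$

*Proof of Theorem 9.* The recursive set on which the switch of gadget $\gamma$ equals $1$ is null exactly when that gadget is off. Almost surely the set of such $\gamma$ is not $\Sigma_2$, and then $\mu$ has no limit test. Fix a run with this property that also satisfies Lemma 10 and all the countably many instances of Lemma 13.

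By Theorem 7, the numbers in $(0,1/2]\cup\{3/5,2/3,1\}$ are thresholds. There are none in $(2/3,1)$, and by Lemma 10 there are none in $(3/5,t)$.

If $t<p<q<2/3$ are rational, Lemma 13 applies with $k=2$ and any rational $a\in(2r(p),2r(q))$. So every number in $[t,2/3)$ is a threshold.

Finally let $t\le8/13$, so that $2c\le3/4$. Given rationals $1/2<p<q<3/5$, choose a rational $y\in(r(p),r(q))$. Put $k=\lfloor1/y\rfloor$ and $a=ky$. Since $y<1/3$, we have $k\ge3$ and $1\ge a>k/(k+1)\ge3/4$. Lemma 13 applies again, and every number in $(1/2,3/5)$ is a threshold.$\diamond$

## Computable Measures

The hierarchy depends only on the null sets. We now change the measurable sets so that each nontrivial one carries the information needed to recognize it.

**Theorem 14.** *If $t$ is arithmetical, the thresholds described in Theorem 9 are also attained by a computable measure with values in $\{0,1\}$.*$\diamond$

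*Proof.* Generate the random process from a sequence of fair coin tosses. The sequences that give the properties used in the proof of Theorem 9 form an arithmetical class of measure one. Such a class has an arithmetical member, namely an arithmetical $d$-random sequence for large $d$ (see [7]). So we may assume that the sequence of codes of the sets $H_\gamma$ is arithmetical.

Put $H_0=\Omega$, $D_0=\emptyset$ and $D_\gamma=H_{\gamma-1}-H_\gamma$. For $\gamma\ge1$ these sets are nonempty and disjoint. A pair of clopen sets has *type* $0$ if it is
$$\Big(\bigcup_{\gamma\in F}D_\gamma,\ \bigcup_{\gamma\in F}D_{\gamma-1}\Big)$$
for a finite set $F$ of positive integers. It has type $1$ if the pair of complements has type $0$. The pairs that have a type form a Boolean algebra. The only ones with equal components are $(\emptyset,\emptyset)$ and $(\Omega,\Omega)$.

Choose $d$ so large that $O=\emptyset'\oplus\cdots\oplus\emptyset^{(d)}$ decides whether a pair has a type, and which. The set $O$ is the only solution of a $\Pi_2$ formula.

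For $P\subseteq\mathbf N$, let $C_P$ be the union of all blocks $3g+1$ and of those blocks $3g+2$ for which $g=\langle i,y,z\rangle$ with $y\in P$. Put
$$[Y,Y']_P=(Y^*-C_P)\cup(Y'^*\cap C_P).$$
Declare $X$ measurable if it coincides outside some $\Delta_l$ with $[Y,Y']_O$ for a pair that has a type, and let its measure be that type. The blocks $3g$ and $3g+1$ determine the pair, so this is well defined, and it is a measure.

The new measure has the same null sets as before. Both components of a pair of type $0$ are disjoint from $H$. Conversely, a clopen set disjoint from $H_\gamma$ is contained in both components of the pair given by $F=\{1,\ldots,\gamma+1\}$.

It remains to compute the measure. Say that $(Y,Y',l)$ *fits* $X$ if $X$ coincides with $[Y,Y']_P$ outside $\Delta_l$ for some $P$. A triple that does not fit is refuted by a finite part of $X$. If a triple fits and $Y\ne Y'$, then $P$ is unique and can be read from $X$, in the blocks $3\langle i,y,z\rangle+2$ with $\omega^i$ in exactly one of $Y,Y'$.

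Given a fitting triple, $X$ is measurable if and only if either $Y=Y'\in\{\emptyset,\Omega\}$, or $Y\ne Y'$, $P=O$, and the decision procedure with oracle $P$ returns a type. This is a $\Pi_2$ condition on $X$, which we write as $\forall i\exists j\,R^X(i,j)$.

The machine works with the first triple not yet refuted. Each time it changes the triple, it outputs $0$ and then $1$. At any other step $s$ it outputs $y_s$ and then $y_s+2^{-i_s}$. Here $y_s$ is the type if it has already been computed, and $0$ otherwise. The number $i_s\le s$ is the length of the initial segment of values $i$ for which a suitable $j$ has been found.

If $X$ is measurable, the outputs converge to its measure. Otherwise the triple changes infinitely often or $i_s$ stays bounded, and the outputs diverge.$\diamond$

**Corollary 15.** *There is a computable measure $\mu$ for which it is undecidable, given rationals $p$ and $q$, whether $EX_p^{\mu0}=EX_q^{\mu0}$.*$\diamond$

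*Proof.* Take $t$ arithmetical but not computable, and fix a rational $p\in(3/5,t)$. For rational $q>p$, equality holds exactly when $q<t$.$\diamond$

## Conclusions

Effectively presented measures have continuum many probability hierarchies, although up to $1/2$ they fall into the two cases of Theorem 8. Taking $t=2/3$ also shows that Theorem 7 is sharp on $[3/5,1]$: the absence of a limit test forces no threshold there other than $3/5$, $2/3$ and $1$.

Three statements of [14] need correction.

- Theorem 13 there excludes thresholds between consecutive numbers $n/(2n-1)$ for every measure. Its proof is given for $n=1$, where it is valid. Our Theorem 9 refutes the case $n=2$.
- Theorem 15 there asserts Pitt's law for computable measures without arbitrarily small positive values. The measures of our Theorem 14 are counterexamples.
- Theorem 14 there asserts that $2/3$ is a threshold for computable measures with arbitrarily small positive values. Density on the ultimately periodic sets is such a measure: identify the set by enumeration and oscillate at each change of hypothesis. Its null sets are finite, so it obeys Pitt's law by our Theorem 8.

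Several questions remain open. We do not know whether the dichotomy for $EX^{\mu0}$ holds without an effective presentation, as it does for $TEX^{\mu0}$. For $t>8/13$ we have not determined all thresholds of our measures in $(1/2,3/5)$. Finally, it would be interesting to characterize the subsets of $(0,1]$ that occur as sets of thresholds.
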